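\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bs{\beta^*}
\def\bh{\hat{\beta}}
\def\Opt{\mathrm{Opt}}
\def\cS{\mathcal{S}}

\title{Fast and optimistic rates for $\ell_1$-regularized regression\\ on a typical support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foygel and Srebro constructed a covariance matrix of bounded spectral norm, and one sparse support, on which $\ell_1$-regularized regression misses the fast rate $\frac{\sigma^2k\log p}{n}$. We ask how common such supports can be. Suppose that the covariates are standardized, that their covariance has bounded spectral norm, and that their pairwise correlations are at most a constant $\mu<1$. Let $r$ be the smallest integer exceeding $\frac12(1+\frac1\mu)$. Unless $\frac1\mu$ is an odd integer, the worst-case probability that a random support of expected size $k\le p^{1-\epsilon}$ carries a bad coefficient vector is of order $\min\{1,k^r/p^{r-1}\}$. The critical sparsity is therefore $p^{1/2},p^{2/3},p^{3/4},\dots$, with jumps at $\mu=\frac13,\frac15,\dots$. Beyond it, the optimistic rate returns, but for evenly spread coefficients it applies only to a fraction $(k/p)^{r-1}$ of the $\ell_1$-norm, and this fraction is sharp. With no bound on the correlations, the fraction is $k/p$ up to logarithmic factors.
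\end{abstract}

\section{Introduction}

We observe $n$ independent copies of a pair $(x,y)$ from the Gaussian linear model
\[
y=x^T\bs+\sigma z,\qquad x\sim N(0,\Sigma),\qquad z\sim N(0,1)\text{ independent of }x,
\]
where $\Sigma\in\R^{p\times p}$ has unit diagonal and may be singular, and $p\ge3$. The excess prediction error of a vector $\beta$ is
\[
\E\left[(y-x^T\beta)^2\right]-\sigma^2=\|\beta-\bs\|_\Sigma^2,\qquad\text{where }\|h\|_\Sigma^2=h^T\Sigma h .
\]
Writing $X\in\R^{n\times p}$ and $Y=X\bs+\sigma Z$ for the sample, we study
\[
\bh^B\in\arg\min_{\|\beta\|_1\le B}\|Y-X\beta\|_2^2 .
\]

Two kinds of guarantee are available for $B=\|\bs\|_1$. For any $\Sigma$, the excess error is at most of order
\begin{equation}\label{eq:opt}
\Opt(B)=\frac{B^2\log p}{n}+\sigma B\sqrt{\frac{\log p}{n}} .
\end{equation}
This is the Gaussian form of the optimistic rate of \citet{SST}. If $\bs$ is $k$-sparse and $\Sigma$ satisfies a restricted eigenvalue condition, the excess error has the fast rate $\sigma^2k\log(p)/n$ \citep{BRT,RWY}, and it vanishes when $\sigma=0$.

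\citet{FS} showed that sparsity does not give the fast rate, for any $B$, even if $\|\Sigma\|_{sp}\le2$ and the covariates in the support are independent. Related lower bounds for fixed designs are due to \citet{DHL} and \citet{ZWJ}, and \citet{Bellec} showed that the compatibility constant of a support limits the error of the penalized estimator on that support. In the example of \citet{FS}, the support is one specially placed pair among the $p$ covariates. A bound on $\|\Sigma\|_{sp}$ allows each covariate only a bounded number of strong correlations, so we might expect such placements to be rare.

The known positive results in this direction are stated for deterministic designs, in terms of the coherence $\mu=\max_{i\ne j}|\Sigma_{ij}|$ of the Gram matrix. They cover two extremes.
\begin{itemize}
\item {\bf Constant coherence, bounded sparsity.} If $k<\frac12(1+\frac1\mu)$, then $\ell_1$-minimization recovers every $k$-sparse vector \citep{DE,GN}. For a statement about all supports, this condition is sharp \citep{CWX}.
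\item {\bf Vanishing coherence, nearly linear sparsity.} If $\mu=O(1/\log p)$ and $k\le cp/(\|\Sigma\|_{sp}\log p)$, then the fast rate holds for a random support with random signs \citep{CP}; see also \citet{TroppA}. \citet{CP} also give a design made of pairs with correlation tending to one, on which the Lasso with its standard penalty fails for $k$ of order $\sqrt p$ and very large coefficients.
\end{itemize}
Neither result applies when $\mu$ is a constant and $k$ grows. This includes the covariance of \citet{FS}, whose coherence is about $1/\sqrt2$. For arbitrary designs, \citet{CMS} give an efficient algorithm for random supports, but it is not $\ell_1$-regularized regression.

We are interested in the largest proportion of supports on which a covariance of bounded spectral norm can defeat $\ell_1$-regularization, and in the resulting error on a typical support. We determine the first up to constants and the second up to logarithmic factors. The quantity $\frac12(1+\frac1\mu)$, which bounds the sparsity when all supports must be recovered, turns out to give the \emph{exponent} of the sparsity when almost all supports must be recovered.

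\section{Results}

Let $\cS(\mu,L)$ be the set of $p\times p$ covariance matrices with unit diagonal, coherence at most $\mu$, and $\|\Sigma\|_{sp}\le L$. Since $1+|\Sigma_{ij}|\le\|\Sigma\|_{sp}$ for $i\neq j$, it is enough to consider $L\ge1+\mu$. The random support $J\subset[p]$ contains each index independently with probability $q=k/p$.

Our first theorem splits $J$ in two. One part is learned at the fast rate, and only the coefficients on the other part, $J_0$, enter the optimistic rate. The signs and sizes of the coefficients may be chosen after $J$ is drawn.

\begin{theorem}\label{thm:upper}
Fix an integer $r\ge2$, and $0\le\mu<\frac1{2r-3}$, $L\ge1$, $\epsilon>0$. There is a constant $C$, depending only on these, such that the following holds for all $\Sigma\in\cS(\mu,L)$ and $1\le k\le p^{1-\epsilon}$. One can assign to each $J\subset[p]$ a subset $J_0\subset J$ so that
\begin{equation}\label{eq:crowd}
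\Pr(j\in J_0)\le C(k/p)^r\qquad\text{for all }j\in[p],
\end{equation}
and so that for every $J$, every $\bs$ supported in $J$, every $\sigma\ge0$ and every $n\ge C|J|\log p$, with probability at least $1-\frac3p$ over the sample,
\begin{equation}\label{eq:upper}
\|\bh^B-\bs\|_\Sigma^2\le C\left(\frac{\sigma^2|J|\log p}{n}+\Opt\left(\|\bs_{J_0}\|_1\right)\right).
\end{equation}
Here $B=\|\bs\|_1$, and the bound holds for all minimizers $\bh^B$.
\end{theorem}

By~\eqref{eq:crowd}, $J_0$ is empty except with probability $Ck^r/p^{r-1}$, and then every vector supported in $J$ has the fast rate. For larger $k$, take the evenly spread vector $\bs=\mathbf 1_J/\sqrt k$. Its $\ell_1$-norm is about $\sqrt k$, but $\E\|\bs_{J_0}\|_1\le C\sqrt k\,(k/p)^{r-1}$.

Neither conclusion can be improved once $\mu>\frac1{2r-1}$, however $B$ is chosen.

\begin{theorem}\label{thm:lower}
Fix an integer $r\ge2$, and $\mu>\frac1{2r-1}$, $\epsilon>0$. There are constants $c,p_0>0$, depending only on these, such that the following holds whenever $p\ge p_0$, $k\ge1$, $k\log p\le n\le p^{1-\epsilon}$ and $0\le\sigma\le1$. In each of the two cases
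\begin{itemize}
\item[(a)] $\bs$ is a suitable vector supported in $J$ with $\|\bs\|_2=1$, and $D=1$;
\item[(b)] $\bs=\mathbf 1_J/\sqrt k$, and $D=\sqrt k\,(k/p)^{r-1}$;
\end{itemize}
there is a $\Sigma\in\cS(\mu,1+\mu)$, not depending on $J$, for which $J$ has the following property with probability at least $1-\exp(-ck^r/p^{r-1})$. With probability at least $0.9$ over the sample,
\begin{equation}\label{eq:lower}
\|\bh^B-\bs\|_\Sigma^2\ge c\left(\frac{D^2\log p}{n}+\frac{\sigma D}{\sqrt n}\right)\qquad\text{for all }B\ge0 .
\end{equation}
If $\bh^B$ is not unique, the bound holds for every minimizer of smallest $\ell_1$-norm.
\end{theorem}

The right-hand side of~\eqref{eq:lower} matches $\Opt(D)$, apart from a factor $\sqrt{\log p}$ in the second term. The vector used in (a) is $r$-sparse, and the covariance of its support has all eigenvalues above $\frac12$. So, as in \citet{FS}, the failure is caused by covariates outside the support.

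The two theorems are easiest to compare when $\sigma=0$. Call $J$ \emph{bad} if for some $\bs$ supported in $J$, with probability more than $\frac12$ over a noiseless sample, some minimizer $\bh^B$ with $B=\|\bs\|_1$ has nonzero prediction error.

\begin{corollary}\label{cor}
Fix $r\ge2$, $\frac1{2r-1}<\mu<\frac1{2r-3}$, $L\ge1+\mu$ and $\epsilon>0$. There are constants $c,C>0$ such that for $p\ge C$, $k\ge1$ and $C(k+\log p)\log p\le n\le p^{1-\epsilon}$,
\[
c\min\left\{1,\frac{k^r}{p^{r-1}}\right\}\le\sup_{\Sigma\in\cS(\mu,L)}\Pr(J\text{ is bad})\le C\min\left\{1,\frac{k^r}{p^{r-1}}\right\}.
\]
\end{corollary}

This follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), because $|J|\le2k+r\log p$ except with probability $p^{-r}$, by~\eqref{eq:chernoff} below. The critical sparsity is $p^{1-1/r}$:
\begin{center}
\begin{tabular}{c|cccc}
coherence $\mu$ & $(1/3,1)$ & $(1/5,1/3)$ & $(1/7,1/5)$ & $\cdots$\\ \hline
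critical sparsity & $p^{1/2}$ & $p^{2/3}$ & $p^{3/4}$ & $\cdots$
\end{tabular}
\end{center}
If we assume only that $\|\Sigma\|_{sp}\le L$ with $L<2$, the same table applies with $\mu=L-1$. At the jump points $\mu=\frac13,\frac15,\dots$ our results only place the critical sparsity between the two neighboring values.

Finally, we drop the bound on the coherence, so that covariates may be duplicated or nearly duplicated. Here the coefficients are fixed before the support is drawn.

\begin{theorem}\label{thm:free}
There is a universal constant $C$ such that the following holds. Let $\Sigma$ have unit diagonal and $\|\Sigma\|_{sp}\le L$, let $\log p\le k\le p$, and fix $b\in\R^p$. Let $\bs$ agree with $b$ on $J$ and vanish elsewhere. Then there is a $B_0=B_0(J)\ge0$ with
\begin{equation}\label{eq:B0}
\E B_0\le CL^2\log^4(p)\cdot\frac kp\cdot\E\|\bs\|_1
\end{equation}
such that for every $J$, $\sigma\geq 0$ and $n\ge CLk\log p$, with probability at least $1-\frac3p$ over the sample,
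\[
\|\bh^B-\bs\|_\Sigma^2\le C\left(\frac{\sigma^2Lk\log p}{n}+\Opt(B_0)\right)\qquad\text{for }B=\|\bs\|_1 .
\]
\end{theorem}

For fixed $L>\frac43$, Theorem~\ref{thm:lower}(b) with $r=2$ shows that the factor $k/p$ is sharp up to logarithms. As an example, let $\bs=\mathbf 1_J/\sqrt k$, let $L$ and $\sigma>0$ be fixed, and let $k\le p^{1-\epsilon}$ and $n\le p$. By Markov's inequality, $\Opt(B_0)$ is then negligible next to the first term with probability tending to one. In this setting a bound on the spectral norm is enough for the fast rate.

\section{Proofs}

We use two elementary facts throughout. First, $\sum_j\Sigma_{ij}^2=(\Sigma^2)_{ii}\le L$. Therefore, for $0<t\le1$, the set
\begin{equation}\label{eq:nbhd}
N_t(i)=\{j:|\Sigma_{ij}|\ge t\}\quad\text{contains $i$ and has at most $L/t^2$ elements.}
\end{equation}
Second, for fixed weights $a_j\in[0,1]$ we have $\E\exp(\sum_{j\in J}a_j)\le\exp((e-1)q\sum_ja_j)$, and so
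\begin{equation}\label{eq:chernoff}
\Pr\Big(\sum_{j\in J}a_j>2q\sum_{j\in[p]}a_j+t\Big)\le e^{-t}.
\end{equation}

We also need two lemmas, whose proofs are in Section~\ref{sec:lemmas}. The first is a routine passage from a geometric condition to an error bound. Its treatment of the set $J'$ by projection is as in \citet{DHL}.

\begin{lemma}\label{lem:rate}
Let $B=\|\bs\|_1$, $J'\subset[p]$ and $a,d\ge0$. Suppose that every $h$ with $\|\bs+h\|_1\le B$ satisfies
\[
\sum_{i\notin J'}|h_i|\le d+a\|h\|_\Sigma .
\]
For a universal constant $C$, if $n\ge C(1+a^2+|J'|)\log p$, then with probability at least $1-\frac3p$ all minimizers satisfy
\[
\|\bh^B-\bs\|_\Sigma^2\le C\left(\frac{\sigma^2(a^2+|J'|)\log p}{n}+\Opt(d)\right).
\]
\end{lemma}

The second lemma controls the weak correlations. Once $k\gg\sqrt p$, the absolute correlations of a single covariate with $J$ can sum to much more than one, so they cannot be bounded term by term. The usual remedy is to give $\bs$ random signs. Instead, we obtain a bound that holds for all vectors simultaneously.

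\begin{lemma}\label{lem:weak}
Let $\Sigma$ have unit diagonal and $\|\Sigma\|_{sp}\le L$. Let $0<\kappa\le1$ satisfy $qL\le\kappa^2$, and let $S_{ij}=\Sigma_{ij}\mathbf 1\{|\Sigma_{ij}|<\kappa\}$. For any integer $\Lambda\ge\log(5p)$, with probability at least $1-5pe^{-\Lambda}$ over $J$,
\[
\|(Sh)_J\|_1\le20\kappa\Lambda^2\left(\|h\|_1+\sqrt{|J|}\,\|h\|_\Sigma\right)\qquad\text{for all }h\in\R^p .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

The choice $J_0=J$ always satisfies~\eqref{eq:upper}, by Lemma~\ref{lem:rate} with $J'=\emptyset$, $a=0$ and $d=2B$. For bounded $p$ it also satisfies~\eqref{eq:crowd}, so we may assume that $p$ is large. Set
\[
\gamma=1-(2r-3)\mu>0,\quad\Lambda=\lceil\log(5p^{r+1})\rceil,\quad\kappa=\frac{\gamma}{160\Lambda^2},\quad T=\left\lceil\frac{2(r+1)}{\epsilon}\right\rceil,\quad\tau=\frac{\gamma}{8T}.
\]
Note that $\tau$ does not depend on $p$. For large $p$ we have $\kappa\le\tau$ and $qL/\kappa^2\le p^{-\epsilon/2}$.

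\paragraph{Definition of $J_0$ and proof of~\eqref{eq:crowd}.}
Call $J$ \emph{regular} if the conclusion of Lemma~\ref{lem:weak} holds and $|N_\kappa(i)\cap J|\le T$ for all $i$. By~\eqref{eq:nbhd}, $J$ fails to be regular with probability at most
\[
p^{-r}+p\,(qL/\kappa^2)^T\le2p^{-r}\le2q^r .
\]
In that case let $J_0=J$. For regular $J$, let $J_0$ be the union of those sets $N_\tau(i)\cap J$, $i\in[p]$, that have at least $r$ elements.

For $j$ to lie in this union, $J$ must contain $j$ and $r-1$ other elements of $N_\tau(i)$, for some $i\in N_\tau(j)$. Hence $\Pr(j\in J_0)\le2q^r+(L/\tau^2)^rq^r$.

\paragraph{Proof of~\eqref{eq:upper}.}
Let $J$ be regular and nonempty. Write $\Sigma=H+M+S$, where the three matrices keep the entries with absolute value in $[\tau,1]$, $[\kappa,\tau)$ and $[0,\kappa)$ respectively. For every $h$,
\[
\|(\Sigma h)_J\|_1\le\sqrt{L|J|}\,\|h\|_\Sigma,\qquad
\|(Mh)_J\|_1\le T\tau\|h\|_1=\tfrac\gamma8\|h\|_1 .
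\]
Lemma~\ref{lem:weak} bounds $\|(Sh)_J\|_1$, with $20\kappa\Lambda^2=\gamma/8$. Therefore
\begin{equation}\label{eq:H}
\|(Hh)_J\|_1\le\tfrac\gamma4\|h\|_1+2\sqrt{L|J|}\,\|h\|_\Sigma .
\end{equation}

We can now apply the diagonal dominance argument of \citet{DE} and \citet{GN} to $H$. Let $G=J\setminus J_0$, so that $|N_\tau(i)\cap G|\le r-1$ for every $i$. Column $i$ of $H$ then has at most $r-1$ nonzero off-diagonal entries in the rows $G$, and at most $r-2$ if $i\in G$. Summing $|h_j|\le|(Hh)_j|+\sum_{i\ne j}|H_{ji}||h_i|$ over $j\in G$ gives
\[
(1+\mu)\|h_G\|_1\le\|(Hh)_J\|_1+(r-1)\mu\|h\|_1 .
\]
Since $(r-1)\mu=\frac{1+\mu-\gamma}{2}$ and $\mu\le1$, this and~\eqref{eq:H} yield
\begin{equation}\label{eq:nsp}
\|h_G\|_1\le\left(\tfrac12-\tfrac\gamma8\right)\|h\|_1+2\sqrt{L|J|}\,\|h\|_\Sigma\qquad\text{for all }h\in\R^p .
\end{equation}
If $\|\bs+h\|_1\le\|\bs\|_1$, the triangle inequality gives $\|h\|_1\le2\|h_G\|_1+2\|\bs_{J_0}\|_1$. By~\eqref{eq:nsp},
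\[
\|h\|_1\le\frac8\gamma\left(\|\bs_{J_0}\|_1+2\sqrt{L|J|}\,\|h\|_\Sigma\right).
\]
Lemma~\ref{lem:rate} with $J'=\emptyset$ completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We start from the regular simplex with $2r$ vertices, which is the extremal configuration for the coherence bound \citep{CWX}. Following \citet{FS}, we perturb it so that a sparse predictor has a dense representation of smaller $\ell_1$-norm. As in the example of \citet{CP}, we then use many copies, so that a random support hits one of them.

\paragraph{The covariates.}
Let $m\ge1$ be an integer with $(2r+1)m\le p$, let $\phi=(2r-1)^{-1/2}$, and let $\alpha>0$ be small. A \emph{block} consists of $m$ \emph{tail} covariates $u_1,\dots,u_m$, and of $m$ \emph{clusters}. Cluster $a$ consists of the $2r$ covariates
\[
w_{a,i}=\phi g_a+\sqrt{1-\phi^2}\,\xi_{a,i},\qquad
v_{a,i}=(1+2\alpha)\phi g_a-\frac\alpha m\sum_{l=1}^mu_l+\psi\,\zeta_{a,i},\qquad i=1,\dots,r .
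\]
Here the $u_l$ and $g_a$ are standard normal, the vectors $\xi_a,\zeta_a\in\R^r$ are centered Gaussian with covariance $\frac r{r-1}(\mathbf I-\frac1r\mathbf 1\mathbf 1^T)$, and all of these are independent. We set $\psi^2=1-(1+2\alpha)^2\phi^2-\alpha^2/m$, so that all variances equal one. The coordinates of $\xi_a$ and of $\zeta_a$ sum to zero, and so
\begin{equation}\label{eq:relation}
(1+2\alpha)\sum_iw_{a,i}=\sum_iv_{a,i}+\frac{r\alpha}m\sum_lu_l .
\end{equation}
Take $Q=\lfloor p/((2r+1)m)\rfloor$ independent blocks, and fill the remaining positions with independent standard normals. The number of clusters and the number of tail covariates both equal $mQ\ge p/(4r+2)$.

At $\alpha=0$, the clusters and tail covariates are all independent, and the $2r$ variables $w_{a,i},-v_{a,i}$ have pairwise correlation $-\frac1{2r-1}$. Thus $\|\Sigma\|_{sp}=1+\frac1{2r-1}<1+\mu$. Moving to a small $\alpha>0$ changes $x^Th$ by at most $C_r\alpha\|h\|_2$ in $L^2$, uniformly in $m$ and $Q$. (For the tail term, note that $\frac1m\sum_lu_l$ has variance $\frac1m$ and appears in $rm$ covariates.) We can therefore fix $\alpha=\alpha(r,\mu)\le\frac1{2r}$ such that $\psi^2\ge\frac12$ and $\|\Sigma\|_{sp}\le1+\mu$. The latter implies that the coherence is at most $\mu$.

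For $h\in\R^p$, let $\bar h_{w,a}$ and $\bar h_{v,a}$ be the averages of $h$ over the two halves of cluster $a$, and define
\begin{align*}
e_a^2&=\left(\bar h_{w,a}+(1+2\alpha)\bar h_{v,a}\right)^2+\sum_i(h_{w_{a,i}}-\bar h_{w,a})^2+\frac12\sum_i(h_{v_{a,i}}-\bar h_{v,a})^2,\\
f_l&=h_{u_l}-\frac{r\alpha}m\sum_a\bar h_{v,a},
\end{align*}
where $e_a\ge0$ and the last sum runs over the block of $u_l$. Expand $x^Th$ in the independent variables, and use $r^2\phi^2\ge1$ and $(1-\phi^2)\frac r{r-1}\ge1$. This gives
\begin{equation}\label{eq:decomp}
\|h\|_\Sigma^2\ge\sum_{\text{clusters}}e_a^2+\sum_{\text{tail covariates}}f_l^2+\sum_{\text{remaining }j}h_j^2 .
\end{equation}

Until the last step of the proof, let $\bs$ be any vector with nonnegative entries for which each of $\ell$ distinct blocks contains a cluster with $\min_i\bs_{w_{a,i}}\ge b>0$. Let $U$ be the set of tail covariates of these blocks. Write $M=|U|=\ell m$ and $\Delta=\ell b$, and assume $M\le n$.

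\paragraph{Optimality conditions.}
Let $\bh=\bh^B$ be a minimizer of smallest $\ell_1$-norm, and let $h=\bh-\bs$ and $R=Y-X\bh=\sigma Z-Xh$. No vector with the same fitted values has smaller $\ell_1$-norm, so by linear programming duality there is a $\theta\in\R^n$ with
\begin{equation}\label{eq:dual}
\|X^T\theta\|_\infty\le1,\qquad(X^T\theta)_j=\mathrm{sign}(\bh_j)\ \text{ whenever }\bh_j\ne0 .
\end{equation}
The Lagrange condition for the constrained problem gives
\begin{equation}\label{eq:kkt}
(X^TR)_j=\|X^TR\|_\infty\ \text{ whenever }\bh_j>0 .
\end{equation}

Almost surely, every such $\bh$ has at most $2n$ nonzero entries. To see this, delete from its support one member of each cluster that lies entirely in the support. At least half of the support remains, and by~\eqref{eq:decomp} the remaining covariates have a nonsingular covariance. Any $n+1$ of the corresponding columns of $X$ have a joint density, so almost surely they admit no solution $\theta\in\R^n$ of $(X^T\theta)_j=\pm1$. The claim follows from~\eqref{eq:dual}.

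\paragraph{Case 1: $\bh_j\le0$ for at least half of the $j\in U$.}
Every cluster has some $i$ with $\bh_{w_{a,i}}\le0$. Otherwise, we could use~\eqref{eq:relation} to move a small amount of weight from its left side to its right side. This would keep the fitted values and reduce the $\ell_1$-norm, since $r(1+2\alpha)>r+r\alpha$.

Let $b_a=\min_i\bs_{w_{a,i}}\ge0$. Then $h_{w_{a,i}}\le-b_a$ for some $i$, so $\bar h_{w,a}\le-b_a+e_a$ and $(1+2\alpha)\bar h_{v,a}\ge b_a-2e_a$. Since $1\le1+2\alpha\le r$, we get $r\bar h_{v,a}\ge b_a-2re_a$. For each tail covariate $u_l$ in $U$, summing over the clusters of its block,
\[
\bh_{u_l}\ge h_{u_l}\ge\frac{\alpha b}m-\frac1m\sum_ae_a-|f_l|,
\]
where we used $2r\alpha\le1$. If $\bh_{u_l}\le0$, it follows that $\frac{\alpha^2b^2}{m^2}\le\frac2m\sum_ae_a^2+2f_l^2$. We sum over these covariates, of which there are at most $m$ per block and at least $M/2$ in total. By~\eqref{eq:decomp},
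\begin{equation}\label{eq:case1}
\|h\|_\Sigma^2\ge\frac{\alpha^2b^2M}{4m^2}=\frac{\alpha^2\Delta^2}{4M}.
\end{equation}

\paragraph{Case 2: $\bh_j>0$ for more than half of the $j\in U$.}
For large $p$, the following hold together with probability at least $0.9$, for constants $c_0\in(0,1]$ and $C_0$:
\begin{itemize}
\item[(i)] $\|X^T\vartheta\|_\infty\ge c_0\sqrt{\log p}\,\|\vartheta\|_2$ for all $\vartheta\in\R^n$;
\item[(ii)] $\|X_U\|_{sp}\le3\sqrt n$, \ $\|Z\|_2\ge\frac12\sqrt n$, \ and $\|X_U^TZ\|_2\le10\sqrt{nM}$;
\item[(iii)] $\|X(\beta-\bs)\|_2\le C_0\sqrt{n\log p}\,\|\beta-\bs\|_\Sigma$ for all $2n$-sparse $\beta$.
\end{itemize}
For (i) we use Gluskin's theorem, in the form of the $\ell_1$-quotient property \citep[Chapter~11]{FR}: for a universal $c>0$, an $n\times N$ standard Gaussian matrix $A$ with $N\ge2n$ satisfies $\|A^T\vartheta\|_\infty\ge c\sqrt{\log(N/n)}\,\|\vartheta\|_2$ for all $\vartheta$, with probability at least $1-e^{-cn}$. We apply it to all the tail covariates, for which $N/n\ge p^\epsilon/(4r+2)$. The first two bounds in (ii) are standard, and the third has probability at least $0.99$ by Markov's inequality. For (iii), the vectors $\beta-\bs$ lie in at most $p^{2n}$ subspaces of dimension at most $2n+1$. On each of them, we use the fact that an $n\times(2n+1)$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt{2n+1}+\sqrt{6n\log p}$, except with probability $p^{-3n}$.

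By~\eqref{eq:dual}, (i) and (ii), we have $M/2<\|X_U^T\theta\|_2^2\le9n/(c_0^2\log p)$. So Case 2 can occur only if
\begin{equation}\label{eq:M1}
M<M_1:=\frac{18n}{c_0^2\log p}.
\end{equation}
By~\eqref{eq:kkt}, (i) and (ii),
\[
c_0\sqrt{\frac{M\log p}2}\left(\frac{\sigma\sqrt n}2-\|Xh\|_2\right)\le\sqrt{\frac M2}\,\|X^TR\|_\infty\le\|X_U^TR\|_2\le10\sigma\sqrt{nM}+3\sqrt n\,\|Xh\|_2 .
\]
The first factor on the left is at most $3\sqrt n$, by~\eqref{eq:M1}. Rearranging gives
\[
6\|Xh\|_2\ge\sigma\sqrt M\left(c_0\sqrt{\log(p)/8}-10\right).
\]
For large $p$, (iii) now implies
\begin{equation}\label{eq:case2}
\|h\|_\Sigma^2\ge c\,\frac{\sigma^2M}n .
\end{equation}

\paragraph{Choice of $m$.}
Suppose that $\ell\le k$ and $b\ge n^{-1/2}$. Let $M_*=\min\{M_1,\Delta\sqrt n/\sigma\}$, with $M_*=M_1$ if $\sigma=0$. Then $M_*\ge\ell$, because $n\ge k\log p$ and $\sigma\le1$. Take $m=\lceil M_*/\ell\rceil$. For large $p$ we have $M_*\le M\le2M_*\le n$ and $(2r+1)m\le p$, as required above.

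If $M_*=M_1$, then Case 2 is excluded by~\eqref{eq:M1}. Otherwise $\sigma^2M/n\ge\Delta^2/M_*$. So~\eqref{eq:case1} and~\eqref{eq:case2} give, for all $B$ simultaneously,
\begin{equation}\label{eq:both}
\|h\|_\Sigma^2\ge c\,\frac{\Delta^2}{M_*}\ge c'\left(\frac{\Delta^2\log p}n+\frac{\sigma\Delta}{\sqrt n}\right).
\end{equation}

\paragraph{Proof of (a) and (b).}
Let $K=pq^r=k^r/p^{r-1}$. Say that cluster $a$ is \emph{hit} if $J$ contains $w_{a,1},\dots,w_{a,r}$. Clusters are hit independently, each with probability $q^r$.

For (a), take $\ell=1$ and $b=r^{-1/2}$. Some cluster is hit with probability at least $1-\exp(-K/(4r+2))$. Let $\bs$ equal $b$ on the covariates $w_{a,i}$ of that cluster and zero elsewhere. Then~\eqref{eq:both} gives~\eqref{eq:lower}.

For (b), take $\ell=\lceil K/(16r+8)\rceil\le k$ and $b=k^{-1/2}$. The number of blocks containing a hit cluster is binomial, with mean at least $\frac Q2\min\{1,mq^r\}$. We have $Qmq^r\ge K/(4r+2)$, and for large $p$ also
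\[
Q\ge\frac{\ell p}{(4r+2)M}\ge\frac{\ell p^\epsilon}{4r+2}\ge\frac K{4r+2}.
\]
The mean is therefore at least $K/(8r+4)$. By the Chernoff bound, there are at least $\ell$ such blocks with probability at least $1-e^{-cK}$. On this event,~\eqref{eq:both} applies to $\bs=\mathbf 1_J/\sqrt k$, with $\Delta\ge\sqrt k\,q^{r-1}/(16r+8)$.\qed

\subsection{Proof of Theorem~\ref{thm:free}}

We regard the covariates as unit vectors in $L^2$, so that $\langle x_i,x_j\rangle=\Sigma_{ij}$ and $\sum_l\langle x_l,\omega\rangle^2\le L\|\omega\|^2$ for every $\omega$. We use the least-squares dual certificate of \citet{TroppA} and \citet{CP}, but we shrink each of its target values by just enough to accommodate near-duplicates.

\paragraph{Definition of $B_0$.}
Call a pair $(f,J')$, with $f\in\mathrm{span}(x_1,\dots,x_p)$ and $J'\subset[p]$, \emph{admissible} if
\[
\|f\|^2\le12k,\qquad|J'|\le24Lk,\qquad|\langle f,x_i\rangle|\le1\text{ for all }i,\qquad|\langle f,x_i\rangle|\le\tfrac34\text{ for }i\notin J' .
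\]
Let $B_0$ be the minimum of $\|\bs\|_1-\langle f,x^T\bs\rangle$ over admissible pairs. The pair $(0,\emptyset)$ shows that $B_0\le\|\bs\|_1$.

For a minimizing pair and any $\beta$ with $\|\beta\|_1\le\|\bs\|_1$,
\[
\frac14\sum_{i\notin J'}|\beta_i|\le\|\beta\|_1-\langle f,x^T\beta\rangle\le B_0+\|f\|\,\|\beta-\bs\|_\Sigma .
\]
We apply this to $\beta=\bs+h$ and to $\beta=\bs$. The hypothesis of Lemma~\ref{lem:rate} then holds with $d=8B_0$ and $a=4\sqrt{12k}$, which gives the error bound. It remains to prove~\eqref{eq:B0}.

\paragraph{Construction of an admissible pair.}
Let $\kappa=c_1/\log p$ for a small universal constant $c_1$. We may assume that $qL^2\log^4p\le c_2$, with $c_2$ small in terms of $c_1$, since otherwise~\eqref{eq:B0} is trivial.

We introduce random signs by the device of \citet{CLMW}. Let $I$ contain each index independently with probability $2q$, and let $s_1,\dots,s_p$ be independent uniform signs. Then $J=\{j\in I:s_j=\mathrm{sign}(b_j)\}$ has the required distribution, with the convention $\mathrm{sign}(0)=1$.

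Let $S$ be as in Lemma~\ref{lem:weak}. Except with probability $3p^{-2}$,
\begin{equation}\label{eq:goodI}
|I|\le6k,\qquad\max_i\sum_{l\in I}S_{il}^2\le4\kappa^2\log p,\qquad\|S_{II}\|_{sp}\le\tfrac12 .
\end{equation}
The first two bounds follow from~\eqref{eq:chernoff}. For the third, Theorem~1.1 of \citet{TroppB} shows that any symmetric matrix $S$ with zero diagonal satisfies, for $t=2\log p$,
\[
\left(\E\|S_{II}\|_{sp}^t\right)^{1/t}\le C\Big(t\max_{i,j}|S_{ij}|+\sqrt{2qt}\,\max_i\Big(\sum_jS_{ij}^2\Big)^{1/2}+2q\|S\|_{sp}\Big).
\]
Each row of $\Sigma-S$ has $\ell_1$-norm at most $L/\kappa$, so $\|S\|_{sp}\le L+L/\kappa$. The right-hand side is thus at most $\frac1{2e}$, and Markov's inequality applies.

For each $j$ and each $i\in N_{1/2}(j)$, write
\[
x_i=\Sigma_{ij}x_j+\sqrt{1-\Sigma_{ij}^2}\;\omega_{ji},
\]
where $\omega_{ji}$ is a unit vector orthogonal to $x_j$, or zero if $|\Sigma_{ij}|=1$. Define
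\[
\delta_j=24\log p\sum_{i\in N_{1/2}(j)}\ \sum_{l\in I\setminus\{j\}}\langle\omega_{ji},x_l\rangle^2 .
\]
Let $\chi_j$ be the indicator that $N_\kappa(j)\cap N_\kappa(l)\ne\emptyset$ for some $l\in I\setminus\{j\}$, and let $G=\{j\in I:\delta_j\le1,\ \chi_j=0\}$. None of these depends on the signs.

Assume~\eqref{eq:goodI}. Then $\Sigma_{GG}=\mathbf I+S_{GG}$ has an inverse of norm at most $2$. Let $f$ be the element of $\mathrm{span}(x_j:j\in G)$ with
\[
\langle f,x_j\rangle=s_j(1-\delta_j)\qquad\text{for all }j\in G .
\]
It satisfies $\|f\|^2\le2|G|\le12k$. Let $J'=\bigcup_{j\in G}N_{1/2}(j)$, so that $|J'|\le24Lk$.

Conditionally on $I$, and for any fixed $\omega$, Hoeffding's inequality over the signs gives
\begin{equation}\label{eq:hoeff}
\langle f,\omega\rangle^2\le24\log p\sum_{l\in G}\langle\omega,x_l\rangle^2\qquad\text{except with probability }2p^{-3}.
\end{equation}
We use~\eqref{eq:hoeff} once for each $i\in[p]$. Note that $N_\kappa(i)$ contains at most one element of $G$.
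\begin{itemize}
\item If $i\in N_{1/2}(j)$ with $j\in G$, take $\omega=\omega_{ji}$. Then $\langle f,\omega\rangle^2\le\delta_j$, and by Cauchy--Schwarz $\langle f,x_i\rangle^2\le(1-\delta_j)^2+\delta_j\le1$.
\item If $i\notin J'$ and $N_\kappa(i)\cap G=\{j\}$, take $\omega=x_i-\Sigma_{ij}x_j$. Then $\langle\omega,x_j\rangle=0$, and $\langle\omega,x_l\rangle=S_{il}-\Sigma_{ij}S_{jl}$ for the other $l\in G$. By~\eqref{eq:goodI}, $\langle f,\omega\rangle^2\le384\kappa^2\log^2p\le\frac1{16}$. Hence $|\langle f,x_i\rangle|\le\frac12+\frac14$.
\item If $N_\kappa(i)\cap G=\emptyset$, take $\omega=x_i$. The same calculation gives $|\langle f,x_i\rangle|\le\frac14$.
\end{itemize}
So the construction yields an admissible pair, except with probability $5p^{-2}$ in total.

\paragraph{Proof of~\eqref{eq:B0}.}
When the construction succeeds,
\[
B_0\le\sum_{j\in J}|b_j|\left(1-s_j\langle f,x_j\rangle\right)\le2\sum_{j\in I}|b_j|(\delta_j+\chi_j).
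\]
Otherwise $B_0\le\|b\|_1$. Both $\delta_j$ and $\chi_j$ are independent of the event $j\in I$. By~\eqref{eq:nbhd}, $\E\delta_j\le192L^2q\log p$ and $\E\chi_j\le2q(L/\kappa^2)^2$. Since $p^{-2}\le q^2$, we obtain $\E B_0\le CL^2\log^4(p)\,q^2\|b\|_1$. This is~\eqref{eq:B0}, because $\E\|\bs\|_1=q\|b\|_1$.\qed

\section{Proofs for Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:rate}}

Let $P$ be the orthogonal projection in $L^2$ onto $\mathrm{span}(x_j:j\in J')$. Form new covariates $\tilde x\in\R^p$ from an orthonormal basis of this span, the variables $x_i-Px_i$ for $i\notin J'$, and zeros as needed. They are jointly Gaussian with variances at most one. Let $\tilde X$ be their sample matrix.

Write $h=\bh^B-\bs$, $\rho=\|h\|_\Sigma$, $a'=a+\sqrt{|J'|}$ and $\eta=\sqrt{\log(p)/n}$. Since $x^Th=P(x^Th)+\sum_{i\notin J'}h_i(x_i-Px_i)$, we have $x^Th=\tilde x^T\tilde h$ for some $\tilde h$ with $\|\tilde h\|_1\le d+a'\rho$.

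Theorem~1 of \citet{RWY} states that, for Gaussian covariates with covariance $\tilde\Sigma$ and variances at most one, with probability at least $1-c'e^{-cn}$,
\[
\frac{\|\tilde Xv\|_2}{\sqrt n}\ge\frac14\|v\|_{\tilde\Sigma}-9\eta\|v\|_1\qquad\text{for all }v\in\R^p .
\]
Also, conditioning on $Z$ and taking a union bound, $\|\tilde X^TZ\|_\infty\le2\|Z\|_2\sqrt{\log p}\le4n\eta$ with probability at least $1-\frac2p-e^{-cn}$. Both events hold with probability at least $1-\frac3p$ when $C$ is large.

Since $\bs$ is feasible, $\|Xh\|_2^2\le2\sigma Z^TXh\le8n\sigma\eta(d+a'\rho)$. Therefore
\[
\frac\rho4\le\sqrt{8\sigma\eta(d+a'\rho)}+9\eta(d+a'\rho).
\]
The assumption on $n$ ensures that $9\eta a'\le\frac18$. Solving for $\rho$ gives $\rho^2\le C(\sigma^2\eta^2a'^2+\sigma\eta d+\eta^2d^2)$.\qed

\subsection{Proof of Lemma~\ref{lem:weak}}

We approximate $h$ at every scale by Maurey's empirical method \citep{Pisier}, which \citet{RV} applied to randomly sampled rows of a matrix. At each scale we discard a few coordinates of $J$ and bound the rest.

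For $m\ge1$, let $\mathcal Z_m$ be the set of averages of $m$ signed standard basis vectors, so that $|\mathcal Z_m|\le(2p)^m$. For $g\in\mathcal Z_m$, let
\[
A_g=\left\{j\in[p]:|(\Sigma g)_j|>\sqrt{q/m}\,\|\Sigma g\|_2\right\},\qquad\text{so that }|A_g|\le m/q .
\]
Using~\eqref{eq:chernoff}, $qL\le\kappa^2$ and $\Lambda\ge2$, we find that
\begin{align}
\sum_{j\in J}\min\{1,\Sigma_{ij}^2/\kappa^2\}&\le2\Lambda&&\text{for all }i\in[p],\label{eq:E1}\\
|A_g\cap J|&\le2m\Lambda&&\text{for all }m\ge1\text{ and }g\in\mathcal Z_m,\label{eq:E2}
\end{align}
except with probability $pe^{-\Lambda}+\sum_{m\ge1}(2pe^{-\Lambda})^m\le5pe^{-\Lambda}$. Assume both. By~\eqref{eq:E1}, within the rows $J$, each column of $\Sigma-S$ has at most $2\Lambda$ nonzero entries, and each column of $S$ has squared norm at most $2\kappa^2\Lambda$.

Let $\|h\|_1=1$ and $m\ge1$. Average $m$ independent draws, each equal to $\mathrm{sign}(h_i)$ times the $i$th basis vector with probability $|h_i|$. The result $g\in\mathcal Z_m$ has mean $h$, and
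\[
\E\|\Sigma(g-h)\|_2^2\le\frac Lm,\qquad\E\|(S(g-h))_J\|_2^2\le\frac{2\kappa^2\Lambda}m .
\]
Fix an outcome $g$ for which both quantities are at most twice these bounds. We decompose
\[
Sh=\Sigma g-(\Sigma-S)g-S(g-h),
\]
and bound the three terms on $J$.
\begin{itemize}
\item We have $\|\Sigma g\|_2\le\sqrt L\|h\|_\Sigma+\sqrt{2L/m}$. By~\eqref{eq:E2}, all but $2m\Lambda$ of the $j\in J$ satisfy $|(\Sigma g)_j|\le\kappa\|h\|_\Sigma/\sqrt m+\sqrt2\,\kappa/m$.
\item Since $g$ is $m$-sparse, all but $2m\Lambda$ of the $j\in J$ satisfy $((\Sigma-S)g)_j=0$.
\item Since $\|(S(g-h))_J\|_2^2\le4\kappa^2\Lambda/m$, all but $m\Lambda$ of the $j\in J$ satisfy $|(S(g-h))_j|\le2\kappa/m$.
\end{itemize}
Thus, for every $m\ge1$, all but $5m\Lambda$ of the $j\in J$ satisfy
\begin{equation}\label{eq:weaktype}
|(Sh)_j|\le\frac{\kappa\|h\|_\Sigma}{\sqrt m}+\frac{4\kappa}m .
\end{equation}

Sort the values $|(Sh)_j|$, $j\in J$, in decreasing order, and split them into consecutive groups of size $5\Lambda$, numbered $m=0,1,2,\dots$. The values in group $0$ are at most $\kappa$, because the entries of $S$ are bounded by $\kappa$ and $\|h\|_1=1$. The values in group $m\ge1$ satisfy~\eqref{eq:weaktype}. Summing over $m\le|J|/(5\Lambda)$,
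\[
\|(Sh)_J\|_1\le5\Lambda\kappa\,(5+4\log p)+2\kappa\sqrt{5\Lambda|J|}\,\|h\|_\Sigma\le20\kappa\Lambda^2\left(1+\sqrt{|J|}\,\|h\|_\Sigma\right).
\]
The lemma follows by homogeneity.\qed

\end{document}
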